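# A Short Proof for Packing a Submodular Knapsack of Unknown Capacity

Claude

*Autonomous unpublished manuscript*

Suppose that weighted items, valued by a normalized, monotone-increasing submodular function, must be ordered before the capacity of a knapsack is known. They are then packed in this order until the first one fails to fit. Münch, Raach, and de Vries showed that one efficiently computable order is at least as good as the greedy algorithm of Wolsey (1982), for every capacity that accommodates the heaviest item.

We give a simpler proof of this theorem. We list the solutions that the greedy algorithm can return and sort the items by the last solution that omits them. The analysis takes a few lines and needs no swap items, no auxiliary lemma, and no case distinction on the output of the greedy algorithm. It covers both policies of Münch et al. at once, and it also shortens the proof of their guarantee for adaptive packing.

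**Keywords:** *Combinatorial optimization, submodular maximization, knapsack, unknown capacity, universal policy.*

## 1. Introduction.

Priorities often have to be set before a budget is known. If the items on offer show diminishing returns, this leads to submodular maximization under an unknown knapsack capacity. We use the model and notation of Münch et al. (2024).

**Definition 1.** *An **instance** $(I,f,w)$ consists of a set $I$ of $n\ge 1$ items, weights $w_x\ge 0$ for $x\in I$, and a function $f\colon 2^I\to\mathbb R_{\ge0}$ that is **normalized** ($f(\emptyset)=0$), **monotone-increasing** ($f(X)\le f(Y)$ for $X\subseteq Y$), and **submodular** ($f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y$). We abbreviate $f(x):=f(\{x\})$ and $w(X):=\sum_{x\in X}w_x$.*

**Definition 2.** *Given a capacity $B\ge0$, a set $X\subseteq I$ **fits** if $w(X)\le B$, and $\mathrm{Opt}^B$ is a most valuable set that fits. The capacity is **reasonable** if every single item fits.*

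**Definition 3.** *A **universal policy** is a permutation $N=(N_1,\dots,N_n)$ of $I$. Its **initial segments** are the sets $\{N_1,\dots,N_j\}$, $0\le j\le n$. Packing **without discarding** yields the longest initial segment that fits, whose value is denoted by $g^N(B)$.*

The benchmark is the greedy algorithm of Wolsey (1982), which knows $B$. We write $\Phi(B)$ for the value of its output. Wolsey proved that $\Phi(B)\ge\omega f(\mathrm{Opt}^B)$, where $\omega:=1-e^{-\beta}=0.357\ldots$ and $\beta$ is the real root of $e^\beta=2-\beta$.

### 1.1. Results.

The main theorem of Münch et al. (2024) states that one can efficiently compute a universal policy $N$ with $g^N(B)\ge\Phi(B)$ for all reasonable $B$. We reprove it as Theorem 1.

The original proof is elementary, and it is the simplest earlier proof known to us. It singles out *swap items*, which are worth more than all their predecessors in the greedy order together, and moves them to the front. It then distinguishes whether the greedy algorithm returns one item or a set, and where the swap items lie relative to the point at which it stops.

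Our proof instead looks at a single set, the *last* greedy solution that fits. This set is contained in all later solutions, and it is worth at least as much as all earlier ones. The first fact makes it an initial segment of the policy, and the second proves the theorem.

The guarantees are those of Münch et al., and our policies agree with theirs up to the order within one block of items. The contribution is the description of these policies by a sorting rule and the resulting proof. Table 1 compares the arguments.

| Statement in Münch et al. (2024) | Original proof | This work |
|---|---|---|
| Thm. 3: moving all swap items matches $\Phi(B)$ for reasonable $B$ | lemma on the order of swap items, three cases | Thm. 1 and Cor. 1 |
| Thm. 4: moving the last swap item matches $\Phi(B)$ for reasonable $B$ | separate proof, four cases | the same argument |
| Thm. 5: the latter policy has factor $\omega$ if its first item fits | auxiliary capacity, comparison of two greedy orders | Thm. 2, with neither |

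Table 1: The original proofs and their replacements.

### 1.2. Further related work.

For modular $f$, Navarra and Pinotti (2017) obtained a universal policy with factor $\frac12$ for reasonable capacities. Disser et al. (2017) obtained the same factor for all capacities, provided that items that do not fit may be discarded. The strategy of comparing a policy with the greedy algorithm capacity by capacity, and the notion of a swap item, appear in their work. We keep this strategy.

For submodular $f$ and arbitrary capacities, Kawase et al. (2019) gave an adaptive policy with a constant factor. Klimm and Knaack (2022) raised the factor to $\omega$, using a variant of swap items that they call indispensable items.

### 1.3. Outline.

Section 2 lists the possible outputs of the greedy algorithm. Section 3 proves the main theorem, and Section 4 treats capacities that need not be reasonable. The Appendix proves Wolsey's bound, which is needed only for the statements involving $\omega$.

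## 2. The greedy algorithm for a known knapsack capacity.

**Definition 4.** *The **greedy order** $S=(S_1,\dots,S_n)$ and its prefixes $P_j:=\{S_1,\dots,S_j\}$, with $P_0=\emptyset$, are obtained by choosing $S_j$ as an item $x\notin P_{j-1}$ that maximizes*
$$\frac{f(P_{j-1}\cup\{x\})-f(P_{j-1})}{w_x}.$$
*The ratio is read as $\infty$ if $w_x=0$, and ties are broken by a fixed rule.*

For a reasonable capacity, Wolsey's algorithm finds the longest prefix $P_k$ that fits. It returns the better of $P_k$ and $\{S_{k+1}\}$, or all of $I$ if $k=n$. Its possible outputs can therefore be listed without knowing the capacity.

**Definition 5.** *The **candidates** $A_1,\dots,A_n$ are*
$$A_j:=\begin{cases}\{S_{j+1}\}&\text{if } j<n \text{ and } f(S_{j+1})>f(P_j),\\ P_j&\text{otherwise.}\end{cases}$$

Thus, for reasonable $B$, we have $\Phi(B)=f(A_k)$ for a candidate $A_k$ that fits. By definition,
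$$A_i\subseteq P_j\ \text{ for } i<j,\qquad\text{and}\qquad f(P_j)\le f(A_j).\tag{1}$$

We record Wolsey's bound in a form that does not require a reasonable capacity. It is proved in the Appendix.

**Proposition 1.** *(after Wolsey 1982) Let $B\ge0$ and $1\le\ell\le n$. If $\ell=n$ or $P_{\ell+1}$ does not fit, then $f(A_\ell)\ge\omega f(\mathrm{Opt}^B)$.*

## 3. Non-adaptive packing under an unknown, reasonable knapsack capacity.

**Definition 6.** *The **rank** $r(x)$ of an item $x$ is the largest $j$ with $x\notin A_j$, or $0$ if there is none. A universal policy is **sorted** if it lists the items by non-decreasing rank, with ties broken arbitrarily.*

A sorted policy does not depend on $B$, and it can be computed with $O(n^2)$ evaluations of $f$ and $O(n^2)$ further operations.

**Theorem 1.** *For every instance, every sorted policy $N$, and every reasonable capacity $B$, we have $g^N(B)\ge\Phi(B)$.*

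*Proof.* Write $\Phi(B)=f(A_k)$, where $A_k$ fits, and let $A_\ell$, $\ell\ge k$, be the last candidate that fits.

A later candidate $A_j$ does not fit, so it is not a single item. Hence $A_j=P_j\supseteq A_\ell$ by (1). The items of $A_\ell$ therefore have rank less than $\ell$, while all other items have rank at least $\ell$. So $A_\ell$ is an initial segment of $N$, and it is packed.

An earlier candidate is a subset of $P_\ell$, so by (1) it is worth at most $f(P_\ell)\le f(A_\ell)$. Altogether,
$$g^N(B)\ \ge\ f(A_\ell)\ \ge\ f(A_k)\ =\ \Phi(B).\qquad\square$$

By Proposition 1 with $\ell=k$, sorted policies satisfy $g^N(B)\ge\omega f(\mathrm{Opt}^B)$ for all reasonable $B$. Any other lower bound on $\Phi(B)$, such as the curvature-dependent one of Klimm and Knaack (2022), transfers in the same way.

The proof of Theorem 1 uses neither submodularity nor the rule by which $S$ was chosen. It applies to every monotone-increasing $f$ and every order $S$, with the candidates and $\Phi$ defined from that order.

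**Example 1.** *Let $f$ be modular, and let the items $a,b,c,d$ have weights $1,2,5,4$ and values $2,3,6,4$. Then $S=(a,b,c,d)$, and the candidates are $\{b\}$, $\{c\}$, $\{a,b,c\}$, and $I$. Thus $r(c)=1$, $r(a)=r(b)=2$, and $r(d)=3$. The sorted policies are $(c,b,a,d)$ and $(c,a,b,d)$.*

### 3.1. Recovering the policies of Münch et al.

Theorem 1 already provides the required policy. We now check that it also applies to the two particular policies of Münch et al. (2024).

They call $S_j$, $j\ge2$, a *swap item* if $f(S_j)>f(P_{j-1})$. Starting from $S$, their Algorithm 3 moves each swap item to the front, in greedy order. Their Algorithm 4 moves only the last one. In Example 1, these algorithms return the first and the second policy, respectively.

**Corollary 1.** *(Münch et al. 2024, Theorems 3 and 4) Both policies are sorted. Hence, both satisfy $g^N(B)\ge\Phi(B)$ for every reasonable $B$.*

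*Proof.* Let $S_m$ be the last swap item, with $m:=1$ if there is none. Both policies consist of $S_m$, then $P_{m-1}$ in some order, then $S_{m+1},\dots,S_n$.

Since $A_j=P_j$ for all $j\ge m$, the items of $P_m$ have rank at most $m-1$, and $S_{m+1},\dots,S_n$ have ranks $m,\dots,n-1$. If $m>1$, then $A_{m-1}=\{S_m\}$, so the items of $P_{m-1}$ have rank exactly $m-1$. Thus the ranks do not decrease along either policy. $\square$

## 4. Adaptive packing under an unknown, arbitrary knapsack capacity.

To keep the factor $\omega$, it suffices that the first item of the policy fits. Münch et al. (2024, Theorem 5) proved this for the policy of their Algorithm 4.

**Theorem 2.** *For every instance, every sorted policy $N$, and every capacity $B\ge w_{N_1}$, we have $g^N(B)\ge\omega f(\mathrm{Opt}^B)$.*

*Proof.* Let $A_q$ be the last candidate that consists of a single item. It exists because $|A_1|=1$. For $j\ge q$, no candidate after $A_j$ is a single item. The rank argument in the proof of Theorem 1 therefore shows that $A_j$ is an initial segment of $N$.

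In particular, $A_q=\{N_1\}$ fits. So the last candidate $A_\ell$ that fits has $\ell\ge q$, and it is packed. If $\ell<n$, then $P_{\ell+1}=A_{\ell+1}$ does not fit. Proposition 1 gives $g^N(B)\ge f(A_\ell)\ge\omega f(\mathrm{Opt}^B)$. $\square$

The adaptive algorithm of Münch et al. can now be run with any sorted policy:

1. If no item remains, stop. Otherwise, compute a sorted policy $N$ for the remaining items.
2. If $N_1$ does not fit, delete all items of weight at least $w_{N_1}$ and return to Step 1.
3. Pack according to $N$ without discarding.

**Corollary 2.** *(Münch et al. 2024, Corollary 3) For every instance and every capacity $B\ge0$, this algorithm packs a set of value at least $\omega f(\mathrm{Opt}^B)$.*

*Proof.* Only items heavier than $B$ are deleted, so the optimal value never changes. If no item remains, this value is $0$. Otherwise, Theorem 2 applies in Step 3. $\square$

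## 5. Conclusion.

Sorting the items by the last greedy solution that omits them yields a universal policy that matches Wolsey's algorithm for every reasonable capacity. The proof rests only on (1) and the monotonicity of $f$.

For arbitrary capacities, deleting the items that are too heavy changes the greedy order, so a single list of candidates no longer describes all outputs. Our argument therefore does not answer the question of Münch et al. whether a deterministic universal policy with discarding achieves a constant factor in that setting.

## A. Appendix.

### A.1. Proof of Proposition 1.

The argument is due to Wolsey (1982); see also Baliga et al. (2026, Proposition 7). We include it to keep the paper self-contained and to show that the first rejected item need not fit on its own.

*Proof.* The claim is clear for $\ell=n$, as $A_n=I$. Otherwise, choose $k\in\{0,\dots,\ell\}$ with $w(P_k)\le B<w(P_{k+1})$. Then
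$$f(A_\ell)\ge\max\{f(P_k),f(S_{k+1})\},$$
by Definition 5 if $k=\ell$, and because $P_{k+1}\subseteq P_\ell$ if $k<\ell$. It remains to bound this maximum. If $B=0$, then $P_k$ consists of all items of weight zero and is optimal. So let $B>0$, and set $V:=f(\mathrm{Opt}^B)$ and $d_j:=V-f(P_j)$.

We claim that, for $1\le j\le n$,
$$d_{j-1}-d_j\ \ge\ \frac{w_{S_j}}{B}\,d_{j-1}.\tag{2}$$
If $w_{S_j}=0$, this is monotonicity. Otherwise, all items outside $P_{j-1}$ have positive weight. Monotonicity, submodularity, and the choice of $S_j$ then give
$$d_{j-1}\le\sum_{x\in \mathrm{Opt}^B\setminus P_{j-1}}\bigl(f(P_{j-1}\cup\{x\})-f(P_{j-1})\bigr)\le B\cdot\frac{d_{j-1}-d_j}{w_{S_j}},$$
which proves (2).

The prefixes $P_0,\dots,P_k$ fit, so $d_0,\dots,d_k\ge0$. Applying (2) for $j=1,\dots,k$, together with $1-t\le e^{-t}$, yields $d_k\le e^{-w(P_k)/B}\,V$.

If $f(P_k)\ge\omega V$, we are done. Otherwise $d_k>e^{-\beta}V$, which forces $w(P_k)<\beta B$ and hence $w_{S_{k+1}}>(1-\beta)B$. By submodularity and (2),
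$$f(S_{k+1})\ \ge\ d_k-d_{k+1}\ \ge\ (1-\beta)e^{-\beta}V\ =\ (e^\beta-1)e^{-\beta}V\ =\ \omega V.\qquad\square$$
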